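# A short determinant proof of Kaporin's superlinear bound for minimum residual iterations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kaporin's estimate for minimum residual iterations with a non-singular matrix $M$ involves a lower bound for the moduli of the eigenvalues and the Frobenius distance from $M$ to the identity. We derive it by evaluating one determinant in two ways and applying two elementary scalar inequalities. No trial polynomial, ordering of eigenvalues or numerically computed constant is needed. The proof removes the diagonalizability assumption and the eigenvector condition number, and it lowers the constant $6.924$ to $\exp(1)$. One further inequality lowers the constant to $1$, the smallest value that is valid for all dimensions and iteration numbers.

KEY WORDS: minimum residual method; GMRES; superlinear convergence; Hessenberg matrix; Frobenius norm; K-condition number

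## 1. INTRODUCTION

Let the system

$$Mx=b \tag{1}$$

with a non-singular matrix $M\in\mathbf C^{n\times n}$ be solved in exact arithmetic by the minimum residual method, for instance by GMRES [1]. Starting from $r^0\ne0$, the residuals $r^k=b-Mx^k$ satisfy

$$\|r^k\|=\min_{\deg P\leqslant k,\ P(0)=1}\|P(M)r^0\|=\operatorname{dist}\bigl(r^0,\operatorname{span}(Mr^0,\ldots,M^kr^0)\bigr) \tag{2}$$

in the Euclidean norm, and $r^k=0$ for $k\geqslant n$. Denote the eigenvalues of $M$ by $\lambda_1,\ldots,\lambda_n$, put $\mathrm e=\exp(1)$, and let

$$\gamma=\|I-M\|_{\mathrm F}^2,\qquad 0<\delta\leqslant1,\qquad |\lambda_i|\geqslant\delta\quad(i=1,\ldots,n) \tag{3}$$

The main theorem of Kaporin [2, Theorem 1] states that, if $M=V\Lambda V^{-1}$ with $\Lambda$ diagonal, then

$$\frac{\|r^k\|}{\|r^0\|}\leqslant\kappa\left(\frac{\mathrm e}{\delta}\right)^{\gamma}\left(\frac{6.924\,\gamma}{k}\right)^{k/2},\qquad \kappa=\|V\|\|V^{-1}\|,\quad 1\leqslant k<n \tag{4}$$

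The proof in Reference [2] refines a technique of Winther [3]. It passes to the eigenvector basis, orders the eigenvalues by their distance from $1$, and estimates a polynomial with roots at the first $k$ of them on the rest of the spectrum. The constant $6.924$ comes from an auxiliary maximization problem that is solved numerically.

Superlinear estimates without $\kappa$ are also known. Some are obtained by complex analysis, see References [4, 5]. Moret [6] bounds the residual reduction by the singular value product $\prod_{j\leqslant k}\sigma_j(I-M)\sigma_j(M^{-1})$, and Blechta [7] extends this approach. The singular values of $M^{-1}$, however, are not controlled by $\delta$ alone.

Here we obtain (4), without $\kappa$, by estimating the product $\|r^k\|\,|\det M|$. The ingredients have the following origins. Identity (6) below is the familiar expression of the residual norm as a product of Givens sines [1], which also underlies Reference [6]; for related formulas see Reference [8]. Bounding a determinant by the exponential of a sum of squares is the device behind Carleman's resolvent inequality [9]. The comparison of trace and determinant is the basis of Kaporin's K-condition number analysis of the conjugate gradient method [10]. The idea of bounding $\log(1/|\lambda|)$ in terms of $|1-\lambda|^2$ is taken from Reference [2]. Kaporin later gave a GMRES estimate with a K-type conditioning measure [11]. We cite that paper from memory; as we recall it, the estimate retains diagonalizability and the factor $\kappa$. None of these results is assumed in our proofs.

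Section 2 contains the proof and the resulting iteration number bound. Section 3, which is not needed for (4), determines the best constant. Section 4 records a consequence for ILU preconditioning. An inequality for the logarithm is verified in the Appendix.

## 2. SUPERLINEAR DECAY OF THE RESIDUAL

We use two textbook facts. First, $M$ can be brought by unitary similarity to triangular (Schur) form, and also to upper Hessenberg form with any prescribed unit vector as the first basis vector. Second, the modulus of a determinant is the product of the distances from each column to the span of the preceding columns.

### 2.1. The residual norm estimate

Since $\kappa\geqslant1$ and $\mathrm e<6.924$, the following statement contains (4).

**Theorem 1**
Let $M$ be any matrix satisfying (3), diagonalizable or not, and let $1\leqslant k<n$. Then

$$\frac{\|r^k\|}{\|r^0\|}\leqslant\left(\frac{\mathrm e}{\delta}\right)^{\gamma}\left(\frac{\mathrm e\gamma}{k}\right)^{k/2} \tag{5}$$

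*Proof*
After scaling $r^0$ and making a unitary change of basis, we may assume that $r^0$ is the first coordinate vector $e_1$ and that $M=(m_{ij})$ is upper Hessenberg. Let $m_1,\ldots,m_n$ be its columns, and put

$$h_j=|m_{j+1,j}|,\qquad d_j=\operatorname{dist}\bigl(m_j,\operatorname{span}(m_1,\ldots,m_{j-1})\bigr)$$

Then $\sum h_j^2\leqslant\gamma$, $\ d_j\leqslant\|m_j\|$ and $d_1\cdots d_n=|\det M|$.

If $h_j=0$ for some $j\leqslant k$, then $r^0$ lies in an invariant subspace of dimension $j$, and $r^k=0$. Otherwise $\gamma>0$, and $r^0,\ldots,M^{k-1}r^0$ span the same space as $e_1,\ldots,e_k$. By (2), $\|r^k\|$ is then the distance from $e_1$ to $\operatorname{span}(m_1,\ldots,m_k)$.

Regard $m_1,\ldots,m_k,e_1$ as the columns of a square matrix of order $k+1$, their remaining entries being zero. Its determinant has modulus $d_1\cdots d_k\|r^k\|$. Moving $e_1$ to the front makes the matrix triangular, so

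$$d_1\cdots d_k\,\|r^k\|=h_1\cdots h_k \tag{6}$$

Multiply (6) by $d_{k+1}\cdots d_n$, square, and apply $x\leqslant\exp(x-1)$ to each of the $n$ factors under the product signs:

$$\|r^k\|^2|\det M|^2=\left(\frac\gamma k\right)^{k}\prod_{j\leqslant k}\frac{kh_j^2}{\gamma}\prod_{j>k}d_j^2\leqslant\left(\frac\gamma k\right)^{k}\exp\bigl(k+\|M\|_{\mathrm F}^2-n\bigr) \tag{7}$$

To bound the determinant, let $\nu\geqslant0$ be the sum of the squared moduli of the off-diagonal entries in a Schur form of $M$. Then $\|M\|_{\mathrm F}^2=\nu+\sum|\lambda_i|^2$ and $\gamma=\nu+\sum|1-\lambda_i|^2$. Inequality (A1) of the Appendix with $t=|\lambda_i|$, together with $(1-|\lambda_i|)^2\leqslant|1-\lambda_i|^2$, gives

$$\begin{aligned}\|M\|_{\mathrm F}^2-n-\log|\det M|^2&=\nu+\sum_{i=1}^n\bigl(|\lambda_i|^2-1-2\log|\lambda_i|\bigr)\\&\leqslant\nu+2\log\frac{\mathrm e}{\delta}\,\sum_{i=1}^n|1-\lambda_i|^2\ \leqslant\ 2\gamma\log\frac{\mathrm e}{\delta}\end{aligned} \tag{8}$$

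By (7) and (8), $\|r^k\|^2\leqslant(\mathrm e\gamma/k)^k(\mathrm e/\delta)^{2\gamma}$, which is (5). □

**Remark 1**
The simplification has two sources. First, the exact identity (6) replaces the eigenvector reduction, the ordering of the spectrum, the choice of a polynomial and its estimation. The factor $\kappa$ therefore never arises.

Second, the proof in Reference [2] has to majorize $\log(1/t)$, which has a simple zero at $t=1$, by a multiple of $(1-t)^2$. This requires an additive constant, and finding it is the numerical step of that proof. The function $t^2-1-2\log t$ in (8) has a double zero at $t=1$. No additive constant is needed, and the Taylor series of the logarithm suffices.

### 2.2. The resulting iteration count

For completeness we convert (5) into an iteration number bound. This step follows Reference [2].

**Theorem 2**
Let (3) hold with $\gamma>0$, let $0<\varepsilon<1$ and $c\geqslant\mathrm e$, and put $T=\gamma\log(\mathrm e/\delta)+\log(1/\varepsilon)$. Then $\|r^k\|\leqslant\varepsilon\|r^0\|$ for every integer

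$$k\geqslant\frac{c\gamma+(2+2/\mathrm e)T}{\log\bigl(\mathrm e+2T/(c\gamma)\bigr)} \tag{9}$$

*Proof*
We may assume $k<n$. With $s=k/(c\gamma)$ and $t=2T/(c\gamma)$, condition (9) reads $s\log(\mathrm e+t)\geqslant t+(\mathrm e+t)/\mathrm e$. The inequality $\log z\leqslant z/\mathrm e$ at $z=(\mathrm e+t)/s$ gives

$$s\log s\geqslant s\log(\mathrm e+t)-(\mathrm e+t)/\mathrm e\geqslant t$$

Hence $(c\gamma/k)^{k/2}\leqslant\exp(-T)$, and the claim follows from (5). □

Taking $c=6.924$ and replacing $\varepsilon$ by $\varepsilon/\kappa$ recovers Theorem 2 of Reference [2].

## 3. ON OPTIMALITY OF THE CONSTANT

The estimate in (7) includes the norms of the first $k$ columns of $M$ in the exponent without making use of them. Using them removes the factor $\mathrm e$ in front of $\gamma/k$. Put

$$K(M)=\frac{(\|M\|_{\mathrm F}^2/n)^{n/2}}{|\det M|}$$

This is the square root of the K-condition number of $M^{\mathrm H}M$, cf. References [10, 11].

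**Theorem 3**
Under the assumptions of Theorem 1,

$$\frac{\|r^k\|}{\|r^0\|}\leqslant K(M)\left(\frac\gamma k\right)^{k/2}\leqslant\left(\frac{\mathrm e}{\delta}\right)^{\gamma}\left(\frac\gamma k\right)^{k/2} \tag{10}$$

No absolute constant $c<1$ can replace $6.924$ in (4), even for normal matrices with $\kappa=1$.

*Proof*
Keep the normalization and notation of the proof of Theorem 1, and assume $r^k\neq0$. Set

$$F=\sum_{j\leqslant k}\|m_j\|^2,\qquad \tau=\operatorname{Re}\sum_{j\leqslant k}m_{jj}$$

Then $F-2\tau+k=\sum_{j\leqslant k}\|m_j-e_j\|^2\leqslant\gamma$. Also $\tau^2\leqslant k\sum_{j\leqslant k}|m_{jj}|^2$ by the Cauchy–Schwarz inequality. Therefore

$$k\sum_{j\leqslant k}h_j^2\leqslant kF-\tau^2=F(F-2\tau+k)-(F-\tau)^2\leqslant F\gamma$$

The $n$ factors under the product signs in (7) thus have sum at most $F+\sum_{j>k}\|m_j\|^2=\|M\|_{\mathrm F}^2$. By the arithmetic–geometric mean inequality, their product is at most $(\|M\|_{\mathrm F}^2/n)^n$. This proves the first inequality in (10). The second follows from $(\|M\|_{\mathrm F}^2/n)^n\leqslant\exp(\|M\|_{\mathrm F}^2-n)$ and (8).

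For the last assertion, take $n=k+1$, $r^0=e_1$ and $M=I-\rho S$, where $0<\rho<1$ and $S$ is the cyclic shift, $Se_j=e_{j+1}$ for $j<n$ and $Se_n=e_1$. Blocks of this type also occur in the test problems of Reference [2]. The matrix $M$ is normal and upper Hessenberg, with

$$\delta=1-\rho,\qquad\gamma=(k+1)\rho^2,\qquad h_j=\rho,\qquad d_j^2\leqslant1+\rho^2$$

If (4) holds with $c$ in place of $6.924$, then (6) gives

$$\frac{\rho^k}{(1+\rho^2)^{k/2}}\leqslant\|r^k\|\leqslant\left(\frac{\mathrm e}{1-\rho}\right)^{(k+1)\rho^2}\left(\frac{c(k+1)}{k}\right)^{k/2}\rho^k$$

Dividing by $\rho^k$ and letting $\rho\to0$ yields $c\geqslant k/(k+1)$. Since $k$ is arbitrary, $c\geqslant1$. □

**Remark 2**
By (10), Theorem 2 holds for every $c\geqslant1$. The optimality in Theorem 3 concerns only the constant multiplying $\gamma/k$. The lower bound on the iteration number for small $\delta$ in Reference [2, Theorem 3] is a separate result and is not reproved here.

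## 4. RELATION TO ILU PRECONDITIONING

Let $A=LU+E$ with $A$, $L$ and $U$ non-singular, and let $M=A(LU)^{-1}$. Then $M^{-1}=I-EA^{-1}$ and $M-I=E(LU)^{-1}$. As observed in Reference [2], condition (3) therefore holds with

$$\delta=\frac1{1+\|A^{-1}\|\|E\|},\qquad \gamma\leqslant\|(LU)^{-1}\|^2\|E\|_{\mathrm F}^2$$

To apply (4), one must also know that the preconditioned matrix has an eigenvector basis and bound its condition number. Estimates (5) and (10) require only the norms displayed here.

## 5. CONCLUSION

For any matrix satisfying (3), the determinant identity (6) leads to:

(a) a short proof of Kaporin's estimate (4), with no polynomial construction and no numerical step;

(b) the same estimate without diagonalizability and without the factor $\kappa$;

(c) after one more inequality, the best absolute constant, $1$, in place of $6.924$.

## APPENDIX A

**Lemma**
If $0<\delta\leqslant1$ and $t\geqslant\delta$, then

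$$t^2-1-2\log t\leqslant2(1-t)^2\log\frac{\mathrm e}{\delta} \tag{A1}$$

*Proof*
Put $u=1-t$. Since $t^2-1=u^2-2u$, the claim is

$$-\log(1-u)-u-u^2/2\leqslant u^2\log(1/\delta)$$

For $u\leqslant0$ the left-hand side is non-positive, because $\log(1+x)\geqslant x-x^2/2$ for $x\geqslant0$. For $0<u<1$ it equals

$$\frac{u^3}3+\frac{u^4}4+\cdots\leqslant u^2\left(u+\frac{u^2}2+\cdots\right)=u^2\log\frac1t\leqslant u^2\log\frac1\delta\qquad\square$$
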